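\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\lf}{\ell_{\mathrm f}}
\newcommand{\Pf}{P_{\mathrm f}}

\begin{document}

\title{Adaptive economic MPC for stable linear systems:
a short proof of the performance guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Degner, Soloperto, Zeilinger, Lygeros, and K\"ohler proved two performance
bounds for adaptive economic model predictive control of open-loop stable
linear systems with soft state constraints: an asymptotic bound for
finite-energy disturbances and a transient bound for bounded disturbances.
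This note gives short, self-contained proofs of both, for the same controller
and under the same assumptions. The asymptotic bound follows from uniform
continuity of the finite-horizon cost, and the transient bound from the mean
value theorem. Neither proof propagates errors along the prediction horizon.
\end{abstract}

\section{Introduction}
Model predictive control (MPC) selects each input by optimizing a cost along
the predictions of a model. If the model is estimated during operation, then
successive plans are computed for different dynamics, and the usual comparison
of their costs acquires an error term. Degner et al.~\cite{degner} bounded this
term for an economic MPC scheme with least-mean-square (LMS) adaptation by
following two predicted trajectories through the horizon. Here we show that
their guarantees can be reached without this calculation.

\subsection*{Related work}
\emph{Economic MPC:} For a known model, average performance is bounded by
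shifting the optimal input sequence and summing the resulting cost
decrease~\cite{angeli,amrit}. We use this argument unchanged. From the inherent
robustness analysis of stabilizing MPC~\cite{pannocchia,allan}, we borrow the
idea of evaluating one shifted sequence at both the predicted and the measured
state and invoking continuity of the cost.

\emph{Adaptive MPC:} The energy inequality for the LMS filter is
classical~\cite{hassibi}, and a projected version for MPC is given
in~\cite[Lemma~5]{lorenzen}. Arguing from vanishing prediction errors and
parameter increments is a standard method in adaptive control~\cite{goodwin}.
Recently, \cite{koehler} analyzed adaptive tracking MPC by separating nominal
decrease, inherent robustness, and estimation; see~\cite{bartos} for a related
treatment of adaptive LQR. Our proof has the same three components. Those two
papers rely on positive definite costs, so they do not cover the present
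setting.

\emph{Adaptive economic MPC:} The controller and the theorems considered here
are due to~\cite{degner}. The same authors treat nonlinear systems
in~\cite{degnerNL}, using a different controller with tubes and artificial
setpoints. In both papers, the asymptotic result is derived from Lipschitz
estimates and a separate lemma on averaged prediction errors.

\subsection*{Contribution}
We work in the setting of~\cite{degner}: linear dynamics that are affine in an
unknown parameter and stable with a common Lyapunov function, compact input
constraints, soft state constraints, and a convex linear-quadratic cost. The
whole effect of disturbances and adaptation is collected in the difference of
two values of one fixed function on a compact set. From this, we obtain:
\begin{itemize}
\item for finite-energy disturbances, the asymptotic bound
\cite[Thm.~3]{degner}, with no Lipschitz estimate and no auxiliary lemma on
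series (Theorem~\ref{thm:asymptotic});
\item for disturbances with bounded mean square, the transient bound
\cite[Thm.~5]{degner}, by one application each of the mean value theorem and
the Cauchy--Schwarz inequality (Theorem~\ref{thm:transient}).
\end{itemize}
The individual tools are standard, and the contribution is the shorter route.
The required properties of the estimator and the terminal cost are proved
below, so no proof depends on a cited result.

\subsection*{Outline and Notation}
Sections~\ref{sec:setup} and~\ref{sec:approach} recall the problem and the
controller. Section~\ref{sec:theory} proves the guarantees and compares the
argument with the original one. Section~\ref{sec:example} illustrates the
bounds on a scalar system.

We write $\|\cdot\|$ for the Euclidean and the spectral norm,
$\|x\|_Q^2=x^\top Qx$, and $\mathbb N=\{0,1,\dots\}$. For a vector sequence
$a$, let $|a|_T=(\sum_{k=0}^{T-1}\|a_k\|^2)^{1/2}$. Maxima and inequalities of
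vectors are componentwise. The Euclidean projection onto a closed convex set
$\Theta$ is $\Pi_\Theta$; it does not increase the distance to any point
of~$\Theta$.

\section{Problem setup}\label{sec:setup}
The state $x_k\in\mathbb R^n$ evolves under the input $u_k\in\mathbb U$ and the
disturbance $w_k$ as
\begin{equation}\label{eq:system}
\begin{split}
x_{k+1}&=f(x_k,u_k,\theta^*)+w_k,\\
f(x,u,\theta)&=A(\theta)x+B(\theta)u .
\end{split}
\end{equation}
The constant parameter $\theta^*\in\Theta$ is unknown. The sets
$\Theta\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^m$ are compact convex
polytopes, with $0\in\mathbb U$. The maps $A$ and $B$ are affine, so that
\[
f(x,u,\theta)=f(x,u,0)+D(x,u)\theta
\]
with a known matrix $D(x,u)\in\mathbb R^{n\times d}$, linear in $(x,u)$.

The state constraint $Hx\le h$, where $h\ge0$, is imposed softly through the
stage cost
\begin{equation}\label{eq:cost}
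\begin{split}
\ell(x,u)={}&\|x\|_Q^2+\|u\|_R^2+q^\top x+r^\top u\\
&+\|\max\{Hx-h,0\}\|_\Lambda^2 ,
\end{split}
\end{equation}
with $Q,R\succeq0$ and a diagonal $\Lambda\succ0$. In~\cite{degner}, the last
term is written as $\|s\|_\Lambda^2$ and minimized over a slack $s\ge Hx-h$.
Since $\Lambda$ is diagonal, the minimizer is $\max\{Hx-h,0\}$. Both
formulations therefore give the same inputs and the same closed-loop cost.

\begin{assumption}[Stable system]\label{ass:stable}
Some $P\succ0$ satisfies $A(\theta)^\top PA(\theta)+I\preceq P$ for every
$\theta\in\Theta$.
\end{assumption}

As in~\cite{degner}, we suppose throughout that the disturbances lie in a
compact set and that a compact set $\mathbb Z$ containing all closed-loop
states $x_k$ is known. Such a set exists because a stable linear system with
bounded inputs has bounded states.

\section{Control Approach}\label{sec:approach}
This section recalls the estimator, the terminal cost, and the optimization
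problem of~\cite{degner}, and proves the facts about them that we need.

\subsection{Parameter adaptation}
Let $D_k=D(x_k,u_k)$, let $x_{1|k}=f(x_k,u_k,\hat\theta_k)$ be the prediction
made with the current estimate $\hat\theta_k$, and let
\begin{equation}\label{eq:error}
e_k=x_{k+1}-x_{1|k}=D_k(\theta^*-\hat\theta_k)+w_k
\end{equation}
be its error. Starting from any $\hat\theta_0\in\Theta$, the projected LMS
filter computes
\begin{equation}\label{eq:lms}
\hat\theta_{k+1}=\Pi_\Theta\bigl(\hat\theta_k+\mu D_k^\top e_k\bigr),
\end{equation}
where the gain $\mu>0$ satisfies $\mu\|D(x,u)\|^2\le1$ on
$\mathbb Z\times\mathbb U$. Its two known
properties~\cite{hassibi,lorenzen,degner} come from a single expansion of a
square.

\begin{proposition}[LMS bounds]\label{prop:lms}
For all $k,T\in\mathbb N$,
\begin{align}
\|\hat\theta_{k+1}-\hat\theta_k\|&\le\sqrt\mu\,\|e_k\|,\label{eq:step}\\
|e|_T&\le2|w|_T+\|\hat\theta_0-\theta^*\|/\sqrt\mu .\label{eq:energy}
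\end{align}
\end{proposition}
\begin{proof}
For any $\theta\in\Theta$, dropping the projection in~\eqref{eq:lms} and using
$\mu\|D_k\|^2\le1$ gives
\[
\frac{\|\hat\theta_{k+1}-\theta\|^2-\|\hat\theta_k-\theta\|^2}{\mu}
\le 2e_k^\top D_k(\hat\theta_k-\theta)+\|e_k\|^2 .
\]
The choice $\theta=\hat\theta_k$ yields~\eqref{eq:step}. For $\theta=\theta^*$,
the right side equals $\|w_k\|^2-\|e_k-w_k\|^2$ by~\eqref{eq:error}. Summing
over $k<T$ gives $|e-w|_T^2\le|w|_T^2+\|\hat\theta_0-\theta^*\|^2/\mu$. Take
square roots and use $|e|_T\le|w|_T+|e-w|_T$ to get~\eqref{eq:energy}.
\end{proof}

\subsection{Terminal cost design}
Put $\bar Q=Q+H^\top\Lambda H$, and take any $\Pf\succ0$ and $p(\theta)$ such
that, for all $\theta\in\Theta$,
\begin{equation}\label{eq:design}
\bar Q\preceq\Pf-A(\theta)^\top\Pf A(\theta),\quad
q=(I-A(\theta))^\top p(\theta).
\end{equation}
Under Assumption~\ref{ass:stable}, a large multiple of $P$ is an admissible
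$\Pf$. Moreover, $I-A(\theta)$ is invertible, so $p$ is a rational function
with no pole in $\Theta$. The terminal cost is
$\lf(x,\theta)=\|x\|_{\Pf}^2+p(\theta)^\top x$.

\begin{proposition}[Terminal cost]\label{prop:terminal}
For all $x\in\mathbb R^n$ and $\theta\in\Theta$,
\begin{equation}\label{eq:terminal}
\ell(x,0)\le\lf(x,\theta)-\lf(A(\theta)x,\theta).
\end{equation}
\end{proposition}
\begin{proof}
We argue as in~\cite{degner}. Since $h\ge0$ and $\Lambda$ is diagonal, the
penalty in~\eqref{eq:cost} is at most $\|Hx\|_\Lambda^2$. Hence
$\ell(x,0)\le x^\top\bar Qx+q^\top x$, and inserting~\eqref{eq:design} for
$\bar Q$ and $q$ gives~\eqref{eq:terminal}.
\end{proof}

\subsection{Adaptive Economic MPC scheme}
Fix a horizon $N\ge1$. The cost of an input sequence
$\mathbf v=(v_0,\dots,v_{N-1})$ is
\[
J(x,\theta,\mathbf v)=\sum_{j=0}^{N-1}\ell(\xi_j,v_j)+\lf(\xi_N,\theta),
\]
where $\xi_0=x$ and $\xi_{j+1}=f(\xi_j,v_j,\theta)$. The function $J$ is
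composed of polynomials, the map $t\mapsto\max\{t,0\}^2$, and $p$. It is
therefore continuously differentiable on the open set where
$\det(I-A(\theta))\ne0$. At time $k$, the controller solves
\begin{equation}\label{eq:mpc}
V_k=\min_{\mathbf v\in\mathbb U^N}J(x_k,\hat\theta_k,\mathbf v).
\end{equation}
We write $(u_{0|k},\dots,u_{N-1|k})$ for the selected minimizer, which need not
be unique, and $x_{0|k},\dots,x_{N|k}$ for its predicted states.

\begin{algorithm}
\caption{Adaptive economic MPC of~\cite{degner}}\label{alg:mpc}
\begin{algorithmic}
\For{$k\in\mathbb N$}
\State Solve~\eqref{eq:mpc} and apply $u_k=u_{0|k}$.
\State Observe $x_{k+1}$ and compute $\hat\theta_{k+1}$ from~\eqref{eq:lms}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We prove the asymptotic bound (Sec.~\ref{sec:asymptotic}) and the transient
bound (Sec.~\ref{sec:transient}), and then discuss what has been simplified
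(Sec.~\ref{sec:discussion}). Let $\mathbb B$ be a closed ball containing the
compact sets $\mathbb Z$ and $f(\mathbb Z\times\mathbb U\times\Theta)$, and
hence every $x_k$ and $x_{1|k}$. We only evaluate $J$ on the compact convex set
$\mathbb K=\mathbb B\times\Theta\times\mathbb U^N$. Put
$C_V=\max_{\mathbb K}J-\min_{\mathbb K}J$.

\subsection{Asymptotic performance}\label{sec:asymptotic}
The first result compares the long-run cost with the cost $\ell(0,0)=0$ of
resting at the origin.

\begin{assumption}[Finite-energy disturbances]\label{ass:energy}
The series $\sum_{k=0}^\infty\|w_k\|^2$ converges.
\end{assumption}

\begin{theorem}[Asymptotic average performance]\label{thm:asymptotic}
Under Assumptions~\ref{ass:stable} and~\ref{ass:energy}, every trajectory
of~\eqref{eq:system} generated by Algorithm~\ref{alg:mpc} obeys
\[
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x_k,u_k)\le0 .
\]
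\end{theorem}
\begin{proof}
\emph{Candidate solution:} Let
$\mathbf v_k^+=(u_{1|k},\dots,u_{N-1|k},0)\in\mathbb U^N$. Applied from
$x_{1|k}$ with the old estimate $\hat\theta_k$, this sequence retraces
$x_{1|k},\dots,x_{N|k}$ and adds one step with zero input.
By~\eqref{eq:terminal} at $x_{N|k}$, the added step does not raise the total
cost, so
\[
J(x_{1|k},\hat\theta_k,\mathbf v_k^+)\le V_k-\ell(x_k,u_k).
\]
Optimality gives $V_{k+1}\le J(x_{k+1},\hat\theta_{k+1},\mathbf v_k^+)$. Adding
these two inequalities, we obtain
\begin{align}
&\ell(x_k,u_k)\le V_k-V_{k+1}+\varepsilon_k,\label{eq:decrease}\\
&\varepsilon_k:=J(x_{k+1},\hat\theta_{k+1},\mathbf v_k^+)
-J(x_{1|k},\hat\theta_k,\mathbf v_k^+),\label{eq:eps}
\end{align}
and, after summation,
\begin{equation}\label{eq:sum}
\sum_{k=0}^{T-1}\ell(x_k,u_k)\le C_V+\sum_{k=0}^{T-1}\varepsilon_k .
\end{equation}
By~\eqref{eq:error} and~\eqref{eq:step}, the two points of $\mathbb K$
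in~\eqref{eq:eps} are at distance at most $\sqrt{1+\mu}\,\|e_k\|$.

\emph{Passing to the limit:} By~\eqref{eq:energy} and
Assumption~\ref{ass:energy}, the sequence $e$ is square summable, so $e_k\to0$.
Since $J$ is uniformly continuous on $\mathbb K$, also $\varepsilon_k\to0$.
The right side of~\eqref{eq:sum} is thus $o(T)$.
\end{proof}

The same inequality yields the convergence statement
\cite[Cor.~4]{degner}.

\begin{corollary}[Asymptotic convergence]\label{cor:convergence}
In the setting of Theorem~\ref{thm:asymptotic}, if $Q\succ0$, $q=0$, and $r=0$,
then $x_k\to0$.
\end{corollary}
\begin{proof}
Now $p=0$ and all terms of $J$ are nonnegative. Comparing with $\mathbf v=0$
and applying~\eqref{eq:terminal} $N$ times gives the last inequality in
\[
\|x_k\|_Q^2\le\ell(x_k,u_k)\le V_k\le\|x_k\|_{\Pf}^2 .
\]
Choose $\rho\in(0,1)$ with $\rho\Pf\preceq Q$. Then~\eqref{eq:decrease} implies
$V_{k+1}\le(1-\rho)V_k+\varepsilon_k$. As $\varepsilon_k\to0$, we get
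$V_k\to0$, and hence $x_k\to0$.
\end{proof}

\subsection{Transient performance bound}\label{sec:transient}
For persistent disturbances, $\varepsilon_k$ need not vanish, and we bound its
size instead.

\begin{assumption}[Bounded mean square]\label{ass:power}
For some $\bar w\ge0$, we have $|w|_T^2\le T\bar w^2$ for all $T\in\mathbb N$.
\end{assumption}

This is the condition in~\cite[Asm.~3]{degner}. It holds, in particular, if
$\|w_k\|\le\bar w$ for all $k$.

\begin{theorem}[Transient performance bound]\label{thm:transient}
Under Assumptions~\ref{ass:stable} and~\ref{ass:power}, every trajectory
of~\eqref{eq:system} generated by Algorithm~\ref{alg:mpc} obeys, for all
$T\in\mathbb N$,
\begin{equation}\label{eq:transient}
\sum_{k=0}^{T-1}\ell(x_k,u_k)\le C_V+2\bar wC_AT
+\frac{C_A}{\sqrt\mu}\|\hat\theta_0-\theta^*\|\sqrt T,
\end{equation}
where $C_A=\sqrt{1+\mu}\,\max_{\mathbb K}\|\nabla_{(x,\theta)}J\|$. The
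constants $C_V$ and $C_A$ depend only on $J$, $\mathbb K$, and $\mu$. In
particular, they are the same for all $T$, $\bar w$, $\theta^*$,
$\hat\theta_0$, and all trajectories in $\mathbb Z$.
\end{theorem}
\begin{proof}
The first step in the proof of Theorem~\ref{thm:asymptotic} did not use
Assumption~\ref{ass:energy}. Since $\mathbb K$ is convex, the mean value
theorem applied to~\eqref{eq:eps} gives $\varepsilon_k\le C_A\|e_k\|$. By the
Cauchy--Schwarz inequality and~\eqref{eq:energy},
\[
\sum_{k=0}^{T-1}\varepsilon_k\le C_A\sqrt T\,|e|_T
\le C_A\sqrt T\Bigl(2|w|_T+\frac{\|\hat\theta_0-\theta^*\|}{\sqrt\mu}\Bigr).
\]
Insert this in~\eqref{eq:sum} and use $|w|_T\le\bar w\sqrt T$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
Our proof shares the LMS bounds, the terminal cost, and the shifted sequence
with~\cite{degner}. The difference is that we finish the cost comparison inside
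the old model, where the two predictions coincide, and only then move the
arguments of $J$. This removes three parts of the original proof:
\begin{itemize}
\item the stage-by-stage comparison of two trajectories, with separate
Lipschitz estimates for the stage and terminal costs
\cite[Eqs.~(16)--(19)]{degner};
\item the formula for the deviation between these trajectories and its
estimation through powers of $A(\theta)$ and a regressor-weighted increment
bound \cite[Eqs.~(8), (20)--(23)]{degner};
\item the appendix, which consists of an imported lemma on series and
$\mathcal K_\infty$ functions and a lemma on averaged prediction errors
\cite[Lemmas~6 and~7]{degner}.
\end{itemize}
The second part also applies the gain condition at predicted states, although
$\mathbb Z$ is only assumed to contain closed-loop states. Here, the gain
condition is used at $(x_k,u_k)$ alone. On the other hand, the longer
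calculation expresses $C_A$ through $N$, $A(\theta)$, and two Lipschitz
constants. That expression is not part of the theorem, and we make no claim
about which constant is smaller.

The nonlinear extension retains Lipschitz assumptions and the averaging lemma
\cite[Asms.~3 and~5, Lemma~2]{degnerNL}. Our comparison with
\cite{degnerNL,koehler}, which study other controllers, refers to their stated
assumptions and lemmas and not to the details of their appendices.

The argument also shows which properties matter. The proof of
Theorem~\ref{thm:asymptotic} applies verbatim to any continuous $\ell$ and $\lf$
that satisfy~\eqref{eq:terminal}. Furthermore, both theorems use optimality
only to ensure that the sequence selected at time $k+1$ costs no more than
$\mathbf v_k^+$. They therefore hold for any solver that returns a sequence in
$\mathbb U^N$ with this property, with $V_k$ denoting the returned cost.

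\section{Analytical example}\label{sec:example}
The following example, which is not needed for the proofs, shows that neither
of the growing terms in~\eqref{eq:transient} can be deleted.

\subsubsection*{Model and setup}
Take $f(x,u,\theta)=\theta u$, $\Theta=\mathbb U=[-1,1]$, $\mathbb Z=[-2,2]$,
and $\ell(x,u)=x+u^2/2$, with $H=0$ and $h=0$. Let $N=2$, $\Pf=\mu=1$, and
$x_0=\theta^*=0$. The first input enters $J$ only through
$\theta v_0+v_0^2/2$, so $u_k=-\hat\theta_k$.

\subsubsection*{Results and comparison}
If $\hat\theta_0=0$ and $w_k\equiv\bar w\in(0,1]$, then $u_k\equiv0$ and the
cost over $T\ge1$ steps is $(T-1)\bar w$.

If $w_k\equiv0$ and $\hat\theta_0\in(0,1)$, then $x_k\equiv0$, the stage cost
is $\hat\theta_k^2/2$, and $\hat\theta_{k+1}=\hat\theta_k(1-\hat\theta_k^2)$.
The estimates decrease to the only fixed point, zero, so the average cost
vanishes. Without adaptation, it would remain $\hat\theta_0^2/2$. The
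accumulated cost is nevertheless unbounded, because
$\prod_{k<T}(1-\hat\theta_k^2)=\hat\theta_T/\hat\theta_0\to0$ forces
$\sum_k\hat\theta_k^2=\infty$.

\section{Conclusion}
For stable linear systems with soft state constraints, both guarantees
of~\cite{degner} follow from the nominal cost decrease, one expansion of the
LMS update, and regularity of the finite-horizon cost on a compact set. The
argument relies on the shifted sequence remaining feasible after every update.
Hard state constraints would require a separate proof of this property, such
as the tube construction in~\cite{degnerNL}.

\end{document}
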